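# Online Gradient Descent in Dynamic Environments: A Short Proof of the Path-Length Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mokhtari, Shahrampour, Jadbabaie, and Ribeiro proved that online gradient descent follows the minimizers of smooth, strongly convex losses with a total error controlled by their path length. We give a short, self-contained proof with the same assumptions, parameter range, and constants. Its core is a chain of four inequalities for one auxiliary function, each using one hypothesis. The argument streamlines the classical majorization analysis of gradient descent. A separate argument with the same function gives the optimal constant, and closed-form examples accompany the analysis.

## I. Introduction

In many problems of estimation and control, the objective changes while it is being minimized. Online convex optimization models this situation as a sequence of rounds in which a learner commits to a point before learning about the current loss [2]. Dynamic regret compares the learner with a benchmark that is allowed to move.

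For strongly convex losses with bounded, Lipschitz gradients, Mokhtari et al. [1] showed that online gradient descent (OGD) has dynamic regret $\mathcal O(1+C_T)$, where $C_T$ is the distance traveled by the minimizers. Their main theorem bounds the accumulated distance between the iterates and the minimizers. Nearly all the work lies in showing that one update moves the iterate toward the current minimizer by a fixed factor.

We obtain this contraction by comparing the values of one function at three points: the iterate, its projected gradient step, and the minimizer. The tools are the Pythagorean inequality for projections and the fact that a function with nonnegative derivative is nondecreasing. The proof needs no proximal reformulation of the update, no growth lemma for strongly convex functions, no fixed-point characterization of the minimizer, and no cocoercivity. Appendices A and B contain all of it.

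The contraction itself is classical, and our auxiliary function is a rescaled and shifted form of the approximation error in Mairal's analysis of surrogate functions [4]. The proof is much shorter than that of [1] and uses fewer intermediate results than the later proof in [3]. Its advantage over the best offline arguments [4], [5] is modest: it removes preparatory steps, but it does not replace their underlying mechanism.

## II. Problem Formulation

Let $\mathcal X\subseteq\mathbb R^n$ be closed and convex. We assume it has at least two points, since otherwise all errors vanish. In round $t=1,\dots,T$, the learner plays $x_t\in\mathcal X$ and then observes the gradient $\nabla f_t(x_t)$ of a differentiable loss $f_t$. Let $x_t^*$ minimize $f_t$ over $\mathcal X$. The tracking error, path length, and dynamic regret are

$$
e_t:=\|x_t-x_t^*\|,\qquad
C_T:=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|,\qquad
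\mathbf{Reg}_T^d:=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big).
$$

### A. Earlier proofs of the contraction

Table I lists the closest arguments. The parameter $h$ is the averaging weight defined in Section III, with $h=1$ giving the usual projected step.

**Table I. Proofs of the one-step contraction**

| Reference | Assumptions stated on | Weight | Ingredients |
|---|---|---|---|
| [1] | $\mathcal X$ | $0<h\le1$ | Proximal form, its optimality condition, descent lemma, an inner-product estimate |
| [3] | $\mathcal X$ | $h=1$ | Proximal form, descent inequality, quadratic growth (twice) |
| [4], [5] | An open set or the whole space | $h=1$ | Proximal form, descent lemma, quadratic growth of the model |
| [7] | The whole space | $h=1$ | Contraction of the gradient step, nonexpansive projection, fixed point |
| This note | $\mathcal X$ | $0<h\le1$ | Pythagorean inequality, sign of one derivative |

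The first three rows rewrite the update as the minimization of a quadratic model of the loss. Zhang et al. [3] reprove the path-length bound in this way, with a better constant for $h=1$. Offline versions appear in [4, Lemma 2.1] and [5, Theorem 10.29]; see also [6, Section 3.4]. In our chain (7), step (a) takes the place of the quadratic growth of the model, and step (c) takes the place of the descent lemma.

Madden, Becker, and Dall'Anese [7, Theorem 3.1] instead invoke the fact that the unprojected gradient step is a contraction. This gives the optimal factor, but the invoked fact contains the difficulty. It can also fail when the assumptions hold only on $\mathcal X$, as Section V-B shows. On open convex sets it follows from extensions of the Baillon–Haddad theorem [8], [9]. For general $\mathcal X$, the analysis of a related method in [10] passes to the affine hull and smooths the loss.

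## III. Online Gradient Descent

Given $x_1\in\mathcal X$, $\gamma>0$, and $h\in(0,1]$, the algorithm of [1] computes

$$
\hat x_t=\Pi_{\mathcal X}\Big(x_t-\frac1\gamma\nabla f_t(x_t)\Big),\qquad
x_{t+1}=(1-h)x_t+h\hat x_t, \tag{1}
$$

where $\Pi_{\mathcal X}$ is the Euclidean projection. All iterates lie in $\mathcal X$ by convexity.

We use one standard property of the projection. If $y=\Pi_{\mathcal X}(w)$ and $z\in\mathcal X$, then $\|y+s(z-y)-w\|^2$ attains its minimum over $s\in[0,1]$ at $s=0$. Hence $(y-w)^\top(z-y)\ge0$, which is equivalent to the Pythagorean inequality

$$
\|y-z\|^2\le\|z-w\|^2-\|y-w\|^2. \tag{2}
$$

## IV. Regret Analysis

We work under the assumptions of [1]. Each is imposed for all $t$ and all $u,v\in\mathcal X$.

**Assumption 1.** For a constant $\mu>0$,
$$f_t(u)\ge f_t(v)+\nabla f_t(v)^\top(u-v)+\frac\mu2\|u-v\|^2.$$

**Assumption 2.** For a constant $L$, we have $\|\nabla f_t(u)-\nabla f_t(v)\|\le L\|u-v\|$.

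**Assumption 3.** For a constant $G$, we have $\|\nabla f_t(u)\|\le G$.

Assumption 1 ensures that $x_t^*$ exists and is unique. Together with Assumption 2 it forces $\mu\le L$, so for $\gamma\ge L$,

$$
\rho:=\sqrt{1-h\mu/\gamma}\in[0,1).
$$

We first state the estimate for a single round.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $\gamma\ge L$ and $h\in(0,1]$. Then the iterates (1) satisfy*

$$
\|x_{t+1}-x_t^*\|\le\rho\,\|x_t-x_t^*\|. \tag{3}
$$

*Proof.* See Appendix A. ∎

Each update shrinks the error by the factor $\rho$, and each move of the minimizer adds at most the length of that move. Summing over the rounds gives the main theorem of [1].

**Theorem 1.** *Under the hypotheses of Proposition 1,*

$$
\sum_{t=1}^T\|x_t-x_t^*\|\le\frac{C_T}{1-\rho}+\frac{\|x_1-x_1^*\|-\rho\|x_T-x_T^*\|}{1-\rho}. \tag{4}
$$

*Proof.* See Appendix B. ∎

A bound on the gradients converts distances into losses.

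**Corollary 1.** *If Assumption 3 also holds, then*

$$
\mathbf{Reg}_T^d\le\frac{G}{1-\rho}\,(C_T+e_1-\rho e_T)=\mathcal O(1+C_T). \tag{5}
$$

*Proof.* Convexity gives $f_t(x_t)-f_t(x_t^*)\le\nabla f_t(x_t)^\top(x_t-x_t^*)\le Ge_t$. Sum over $t$ and apply (4). ∎

**Order of the constants.** Inequality (4) is the one reached at the end of the proof in [1]. The theorem statement in the arXiv version interchanges its two constants $K_1$ and $K_2$. This is a misprint: for $\mathcal X=\mathbb R$, $f_1(x)=x^2/2$, $T=\mu=L=\gamma=h=1$, and $x_1=2$, the interchanged version would read $2\le1$.

**Necessity of the contraction.** When $T=2$ and $f_2=f_1$, inequality (4) reduces to $e_2\le\rho e_1$. Thus every proof of Theorem 1 also proves Proposition 1.

**The optimal constant.** With some further work, the square root in $\rho$ can be removed. The resulting factor is known for $h=1$ under global assumptions [7]. The version below needs the assumptions only on $\mathcal X$, and it is not used in the proof of Theorem 1.

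**Theorem 2.** *Under the hypotheses of Proposition 1, inequalities (3) and (4) hold with $\rho^2$ in place of $\rho$. In particular,*

$$
\sum_{t=1}^Te_t\le\frac{\gamma}{h\mu}\,(C_T+e_1-\rho^2e_T). \tag{6}
$$

*Proof.* See Appendix C. ∎

## V. Examples

### A. A drifting quadratic

We adapt the translating quadratic of [7, Section 3.2]. Take $\mathcal X=\mathbb R$ and $f_t(x)=\frac\mu2(x-a_t)^2$, with $x_1\le a_1\le\dots\le a_T$. The update gives $a_t-x_{t+1}=\rho^2(a_t-x_t)$. Therefore $x_t\le a_t$ for every $t$, and

$$
e_{t+1}=\rho^2e_t+(a_{t+1}-a_t).
$$

Summation gives equality in (6). Hence Theorem 2 is tight for every admissible $\gamma$ and $h$.

### B. An expanding gradient step

Take $\mathcal X=[-1,1]\times\{0\}$ and $f(a,b)=\frac52a^2+12ab$. Since $\nabla f(a,0)=(5a,12a)$, the assumptions hold with $\mu=5$ and $L=G=13$. For $\gamma=13$, the unprojected gradient step sends $(a,0)$ to $(8a,-12a)/13$, so it multiplies distances by $4/\sqrt{13}>1$. The assumptions of [1] therefore do not make the unprojected step a contraction, although Theorems 1 and 2 apply.

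## VI. Conclusions

The path-length theorem of Mokhtari et al. follows from a four-step chain of inequalities, convexity of the squared norm, and one summation. The proof covers all $\gamma\ge L$ and $h\in(0,1]$, retains the negative terminal term, and evaluates the losses only at feasible points. The same auxiliary function also yields the optimal coefficient $\gamma/(h\mu)$ of the path length.

## VII. Appendix

### A. Proof of Proposition 1

Fix $t$ and write $f=f_t$, $x=x_t$, $y=\hat x_t$, and $z=x_t^*$. Set

$$
w=x-\frac1\gamma\nabla f(x),\qquad \varphi(u)=\|u-w\|^2-\frac2\gamma f(u).
$$

Then

$$
\|y-z\|^2
\overset{\text{(a)}}{\le}\|z-w\|^2-\|y-w\|^2
\overset{\text{(b)}}{\le}\varphi(z)-\varphi(y)
\overset{\text{(c)}}{\le}\varphi(z)-\varphi(x)
\overset{\text{(d)}}{\le}\Big(1-\frac\mu\gamma\Big)\|x-z\|^2, \tag{7}
$$

for the following reasons.

(a) This is (2), since $y=\Pi_{\mathcal X}(w)$.

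(b) The point $z$ minimizes $f$ on $\mathcal X$, so $f(z)\le f(y)$.

(c) The function $\varphi$ is nondecreasing along the segment from $x$ to $y$. Indeed, for $u\in\mathcal X$, Assumption 2 and $\gamma\ge L$ give
$$
\nabla\varphi(u)^\top(u-x)=2\|u-x\|^2-\frac2\gamma\big(\nabla f(u)-\nabla f(x)\big)^\top(u-x)\ge0.
$$

(d) This is Assumption 1, since
$$
\varphi(z)-\varphi(x)=\|z-x\|^2-\frac2\gamma\big[f(z)-f(x)-\nabla f(x)^\top(z-x)\big].
$$

By (7) and convexity of the squared norm,

$$
\|x_{t+1}-z\|^2\le(1-h)\|x-z\|^2+h\|y-z\|^2\le\rho^2\|x-z\|^2.\qquad\blacksquare
$$

### B. Proof of Theorem 1

By (3) and the triangle inequality, $e_t\le\rho e_{t-1}+\|x_t^*-x_{t-1}^*\|$ for $2\le t\le T$. With $S=\sum_{t=1}^Te_t$, these inequalities add up to

$$
S-e_1\le\rho(S-e_T)+C_T,
$$

which rearranges to (4). ∎

### C. Proof of Theorem 2

The three-point estimate and the subdivision below come from Wachsmuth and Wachsmuth [9, proof of Theorem 3.1], who work on open sets. We add the observation that only the direction $y-z$ needs to be tested. All test points then lie in the triangle with vertices $x,y,z$, so $\mathcal X$ need not have an interior.

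Keep the notation of Appendix A. Put $q=1-\mu/\gamma$, $W(u)=u-\nabla f(u)/\gamma$, and

$$
B(p,u)=\|p-u\|^2-\frac2\gamma\big[f(p)-f(u)-\nabla f(u)^\top(p-u)\big].
$$

Then $B(p,x)=\varphi(p)-\varphi(x)$. Steps (c) and (d) used only that $x,y,z$ belong to $\mathcal X$, so they show that $0\le B(p,u)\le q\|p-u\|^2$ for all $p,u\in\mathcal X$. Expanding the definitions, for $p,u,v\in\mathcal X$ we obtain

$$
2\big(W(v)-W(u)\big)^\top(p-u)=B(p,u)+B(u,v)-B(p,v)\le q\big(\|p-u\|^2+\|v-u\|^2\big). \tag{8}
$$

We claim that $\|y-z\|\le q\|x-z\|$. We may assume $y\ne z$, in which case $x\ne z$ by (7). Let $d=(y-z)/\|y-z\|$. Fix $s\in(0,1)$ and choose $N$ so large that

$$
\delta:=\frac{s\|x-z\|}{N}\le(1-s)\|y-z\|.
$$

For $0\le k\le N$, the points $u_k=z+\frac{ks}{N}(x-z)$ and $u_k+\delta d$ are convex combinations of $x,y,z$, so they lie in $\mathcal X$. For $k<N$, inequality (8) with $u=u_k$, $v=u_{k+1}$, and $p=u_k+\delta d$ gives

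$$
\big(W(u_{k+1})-W(u_k)\big)^\top d\le q\delta.
$$

Summing over $k$ yields $\big(W(z+s(x-z))-W(z)\big)^\top d\le qs\|x-z\|$. Since $W$ is continuous, this also holds at $s=1$.

The projection property gives $(w-y)^\top d\ge0$, and optimality of $z$ gives $\nabla f(z)^\top d\ge0$. Therefore

$$
\|y-z\|=(y-z)^\top d\le(w-z)^\top d\le\big(W(x)-W(z)\big)^\top d\le q\|x-z\|,
$$

as claimed. By the triangle inequality,

$$
\|x_{t+1}-z\|\le(1-h+hq)\|x-z\|=\rho^2\|x-z\|.
$$

The summation in Appendix B, with $\rho^2$ in place of $\rho$, now gives (6). ∎
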